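# Closed-Form Solvability of Graph-based Square-Root Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based square-root estimation (GSRE) penalizes a regression vector by a norm built from the neighborhoods of a predictor graph. Every update in its algorithm is explicit except the proximal mapping of this norm. We determine when that mapping has a formula. For any graph and any weights there are two possibilities. Either an associated set function is submodular, and one sweep with at most $p$ square roots computes the mapping, or no finite procedure using arithmetic, comparisons and square roots does. For the degree weights used in GSRE, the first case occurs exactly for disjoint unions of complete graphs. For almost all weights, higher radicals add nothing. With degree weights on regular graphs or graphs of girth at least five, exact computation requires solving polynomial equations of degree exponential in the diameter. For an autoregressive design with 100 predictors, this degree exceeds $10^{28}$. The impossibility results also hold for the GSRE estimator itself under an orthogonal design.

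*Keywords:* Predictor graph, latent group lasso, proximal mapping, submodular function, Galois group.

## 1 Introduction

Consider a linear regression with response $y\in\mathbb R^n$, design $X\in\mathbb R^{n\times p}$ and an undirected graph $G$ on the predictors. Let $\mathcal N_i$ consist of node $i$ and its neighbors, and let $d_i=|\mathcal N_i|$. For positive weights $\tau_i$, Yu and Liu (2016) introduced the node-wise norm
$$
\|\beta\|_{G,\tau}=\min\Big\{\sum_i\tau_i\|V^{(i)}\|_2:\ \sum_iV^{(i)}=\beta,\ \operatorname{supp}(V^{(i)})\subseteq\mathcal N_i\Big\}.
$$
This is the latent group norm of Obozinski et al. (2011) with neighborhoods as groups. Li et al. (2024) paired it with the square-root loss to define GSRE:
$$
\min_\beta\Big\{\frac{\|y-X\beta\|_2}{\sqrt n}+\frac\lambda n\|\beta\|_{G,\tau}\Big\}.\tag{1}
$$
Their experiments use the degree weights $\tau_i=d_i^\eta$ with $\eta=\log2/(2\log3)$.

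Li et al. solve (1) by the alternating direction method of multipliers (ADMM). Its only implicit update is the proximal mapping of the penalty. After rescaling, this mapping is $x-\Pi(x)$, where $\Pi$ is the Euclidean projection onto
$$
\mathcal B=\{z\in\mathbb R^p:\ \|z_{\mathcal N_i}\|_2\le\tau_i\text{ for all }i\};
$$
see Villa et al. (2014). They approximate $\Pi$ by a Newton or Dykstra iteration. When $G$ is a disjoint union of complete graphs, their Lemma 2.2 reduces (1) to the group square-root lasso, and the update is group soft thresholding. Are these the only predictor graphs for which the inner iteration can be replaced by a formula?

Overlap alone does not settle this question. Yan and Bien (2017) give a finite algorithm for nested groups. Obozinski and Bach (2012) give one for all norms obtained from monotone submodular functions. These results are sufficient conditions, and we know of no converse.

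Galois theory has been used to rule out formulas in geometric optimization (Bajaj, 1988) and graph drawing (Bannister et al., 2015). Our computational models follow the latter paper; see also Duff (2025). Draisma et al. (2016) study the algebraic degree of nearest-point problems. A large degree does not exclude a formula, however, because nested square roots already have large degree. We therefore need the Galois groups. Our main observation is that, on suitable faces, the optimality condition for $\Pi$ describes a general hyperplane section of a fixed algebraic curve. A theorem of Harris then identifies the group.

In this paper, we show that submodularity is necessary as well as sufficient for a formula in square roots. This holds for every latent group norm. For degree weights, it implies that disjoint unions of complete graphs are the only solvable cases. We then prove exponential lower bounds for algorithms that may also solve general polynomial equations.

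**Organization:** Section 2 states the results. Section 3 gives the algorithm for the solvable case, and Section 4 treats the graphs simulated by Li et al. Section 5 concludes. Proofs are in the Appendix.

**Notation:** Put $[p]=\{1,\dots,p\}$ and $t_i=\tau_i^2$. For a vector $u$, write $u(A)=\sum_{j\in A}u_j$. The square $z^2$ is taken coordinatewise, and $\mathbb R^T$ denotes the vectors vanishing outside $T$. The symmetric group on $N$ letters is $S_N$.

## 2 Theoretical results

### 2.1 Optimality conditions

Since $\Pi$ commutes with sign changes, we may assume $x\ge0$. In the variables $u=z^2$, the set $\mathcal B$ becomes the polytope
$$
P=\{u\ge0:\ u(\mathcal N_i)\le t_i\text{ for all }i\}.
$$
Write $P_T=P\cap\mathbb R^T$. We call $\mathcal N_i$ *tight* at $u$ if $u(\mathcal N_i)=t_i$.

**Lemma 2.1.**

*(a) Let $x\ge0$ have support $T$. Then $z=\Pi(x)$ if and only if $z\ge0$ has support $T$, $z^2\in P$, and $(x_j/z_j-1)_{j\in T}$ lies in the normal cone of $P_T$ at $z^2$. This cone is generated by the indicators of the tight sets $\mathcal N_i\cap T$.*

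*(b) Let $E$ be a face of $P$ whose relative interior points have support $T$. Then $\Pi(x)^2$ lies in the relative interior of $E$ for all $x$ in some nonempty open set of positive vectors in $\mathbb R^T$.*

### 2.2 Exact algorithms

An *exact algorithm* operates on complex numbers. It may use fixed constants, the four field operations, conjugation, sign tests on real numbers, and root extractions. A root extraction lists, in lexicographic order, the roots of a monic polynomial whose coefficients have already been computed. The algorithm must stop with the correct value for almost every input. It may depend on $G$ and $\tau$, and its running time is unrestricted.

We distinguish three types.

- A *quadratic algorithm* extracts only square roots.
- A *radical algorithm* extracts $m$th roots for arbitrary $m$.
- A *degree-$D$ algorithm* extracts radicals and roots of any polynomial of degree at most $D$.

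**Remark 2.1.** Quadratic algorithms include piecewise formulas, sorting, and exhaustive search over active sets. The lower bounds below therefore persist even when the tight neighborhoods are known.

### 2.3 A dichotomy for general weights

Define
$$
f(T)=\max\{u(T):u\in P\},\qquad T\subseteq[p].
$$
By linear programming duality, $f(T)$ is the least cost of a fractional cover of $T$ by neighborhoods with prices $t_i$. The function $f$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$.

**Theorem 2.1.** *For any graph and any positive weights, the following are equivalent.*

*(a) $\Pi$ has a quadratic algorithm.*

*(b) $f$ is submodular.*

*(c) The freezing algorithm of Section 3 returns $\Pi(x)$ for every $x$.*

*If $t_1,\dots,t_p$ are linearly independent over $\mathbb Q$ and $f$ is not submodular, then $\Pi$ has no radical algorithm, and indeed no degree-$11$ algorithm.*

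**Remark 2.2.** The sufficiency of submodularity is known (Fujishige, 1980; Obozinski and Bach, 2012). The new statements are its necessity and the final assertion. The independence condition holds for almost all weights.

**Remark 2.3.** The proof applies to any finite family of groups covering $[p]$. For example, the $k$-support norm uses all $k$-element sets with unit weights. If $1<k<p$, two such sets meeting in $k-1$ elements satisfy
$$
f(A)=f(B)=f(A\cap B)=1<f(A\cup B).
$$
Thus the proximal mapping of this norm has no quadratic algorithm, although that of its square has one (Argyriou et al., 2012).

### 2.4 Degree weights

**Theorem 2.2.** *Let $\tau_i=d_i^\eta$ with $0<\eta\le1/2$.*

*(a) $\Pi$ has a quadratic algorithm if and only if $G$ is a disjoint union of complete graphs.*

*(b) If $G$ is a tree, then $\Pi$ has a radical algorithm if and only if $G$ is a star, that is, has diameter at most two.*

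**Remark 2.4.** Part (a) answers the question of Section 1. Failure of submodularity is an open condition on the weights. Hence every graph excluded by (a) has no radical algorithm for almost all weights sufficiently close to the degree weights.

### 2.5 Exponential lower bounds

Some projections have no formula but reduce to one equation of moderate degree. Projection onto an ellipsoid, for example, needs degree at most $2p$. The next theorem excludes such a reduction for the node-wise norm.

**Theorem 2.3.** *Suppose that two nodes of $G$ are at distance $2r$, where $r\ge4$, and that one of the following holds:*

*(i) $\max_it_i\le1.2\min_it_i$;*

*(ii) $\tau_i=d_i^\eta$ with $0<\eta\le1/2$, and $G$ has no cycle of length three or four.*

*Then every degree-$D$ algorithm for $\Pi$ has $D\ge4^{r-2}$.*

**Remark 2.5.** Condition (i) covers equal weights on any graph, and thus degree weights on regular graphs. Condition (ii) covers all trees.

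The obstructions are not caused by the ADMM splitting.

**Corollary 2.1.** *Let $n=p+1$ and $X=\sqrt n\,(I_p,0)^\top$. Every impossibility statement in Theorems 2.1–2.3 also holds for the solution map $(y,\lambda)\mapsto\hat\beta$ of (1).*

## 3 Computation

The following procedure specializes the monotone algorithm of Fujishige (1980). It raises a common multiplier $\alpha$ from zero to one and keeps the unfrozen coordinates equal to $\alpha x_j$. A neighborhood is frozen when it becomes tight.

> **Freezing Algorithm**
>
> **Step 0.** Set $F=\varnothing$.
>
> **Step 1.** For each $i$ with $x_{\mathcal N_i\setminus F}\ne0$, compute
> $$q_i=\frac{t_i-\|z_{\mathcal N_i\cap F}\|_2^2}{\|x_{\mathcal N_i\setminus F}\|_2^2}.$$
>
> **Step 2.** If no $q_i$ is below one, set $z_j=x_j$ for $j\notin F$ and return $z$.
>
> **Step 3.** Choose $i$ minimizing $q_i$. Set $z_j=\sqrt{q_i}\,x_j$ on $\mathcal N_i\setminus F$, replace $F$ by $F\cup\mathcal N_i$, and return to Step 1.

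There are at most $p$ freezing steps. If the squared norms are updated incrementally, the cost is $O(p^2)$ arithmetic operations and at most $p$ square roots. By Theorem 2.1, if this procedure is wrong on even one input, then no quadratic algorithm exists.

## 4 Examples

Examples 1 and 2 of Li et al. use three complete graphs on five nodes together with 85 isolated nodes. Their Example 3 is autoregressive, so its graph is a path. With their degree weights, our theorems give the following conclusions.

| Predictor graph | Exact computation of $\Pi$ |
|---|---|
| Examples 1 and 2 | Square roots suffice |
| Path on 3 nodes | Radicals suffice, but square roots do not |
| Path on 4 nodes | Radicals do not suffice |
| Path on 100 nodes (Example 3) | Requires degree at least $4^{47}>10^{28}$ |

The last row is Theorem 2.3(ii) with $r=49$.

## 5 Conclusion

The proximal mapping of a latent group norm has a formula in square roots exactly when its fractional cover function is submodular. For GSRE with degree weights, this leaves only the group square-root lasso. These results concern exact computation and place no limit on efficient approximation. For degree weights, we have classified solvability by higher radicals only among trees. The classification for all graphs remains open.

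## Appendix

### A.1 Proof of Lemma 2.1

The set $\mathcal B$ is preserved by changing signs and shrinking coordinates. Hence $\Pi(x)$ is nonnegative and vanishes outside $T$. With $u=z^2$, minimizing $\|x-z\|_2^2$ amounts to maximizing
$$
\Phi(u)=\sum_{j\in T}\big(2x_j\sqrt{u_j}-u_j\big)
$$
over $P_T$. This function is strictly concave and has infinite inward slope at $u_j=0$. Its maximizer is therefore positive on $T$, and (a) is the first-order condition.

For (b), let $u$ range over the relative interior of $E$, and let $g$ range over the relative interior of its normal cone in $\mathbb R^T$. These pairs form a manifold of dimension $|T|$. The continuous map $x_j=\sqrt{u_j}(1+g_j)$ is injective, because (a) gives $u=\Pi(x)^2$. Its image is open by invariance of domain. ∎

### A.2 Algebraic tools

We use two standard facts (Bochnak et al., 1998). A semialgebraic set of positive measure contains a ball. A semialgebraic map on an open set is analytic outside the zero set of some nonzero polynomial.

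Let $F$ be a continuous semialgebraic map on an open subset of $\mathbb R^q$. On a ball where $F$ is analytic, its coordinates generate a finite extension of $\mathbb C(x)$. The Galois group of the normal closure does not change when the ball shrinks. We say that a group *occurs in $F$* if it is a section, meaning a quotient of a subgroup, of this Galois group for some ball.

**Lemma A.1.** *If $S_4$ occurs in $F$, then $F$ has no quadratic algorithm. If $S_N$ occurs with $N\ge5$, then $F$ has no degree-$D$ algorithm with $D<N$.*

*Proof.* Fix a ball on which the group occurs. An algorithm has countably many finite computation paths. The inputs that follow a given path and receive the correct answer form a semialgebraic set. One such set has positive measure in our ball. It therefore contains a smaller ball on which all computed quantities are analytic.

These quantities and their complex conjugates generate a tower over $\mathbb C(x)$ containing the coordinates of $F$. Each step adjoins a root of a permitted polynomial. Take normal closures successively. Each resulting relative Galois group is a section of a product of cyclic groups or of copies of $S_D$.

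For a quadratic algorithm, all these groups are $2$-groups, which excludes $S_4$. In the general case, a simple section of the full group is a section of one of the factors. For $N\ge5$ and $D<N$, the alternating group $A_N$ is simple, nonabelian and larger than $S_D$. It therefore cannot occur. ∎

**Lemma A.2.** *A group that occurs in the restriction of $F$ to an affine subspace also occurs in $F$.*

*Proof.* By induction and an affine change of variables, it suffices to treat the hyperplane $x_q=0$. Write $x=(x',x_q)$, and let the group occur on a ball $U$ in this hyperplane.

Factor the largest power of $x_q$ out of a polynomial vanishing on the nonanalytic set of $F$. The remaining factor does not vanish identically on $U$. After shrinking $U$, the map $F$ is thus analytic on $U\times(0,\delta)$ for some $\delta>0$.

Let $Q_j\in\mathbb C[x,Z]$ be irreducible and annihilate $F_j$ there. Let $L$ be the splitting field of the $Q_j$ over $\mathbb C(x)$. Extend the $x_q$-adic valuation to $L$. Its residue field $\bar L$ is Galois over $\mathbb C(x')$. The corresponding group is the decomposition group modulo the inertia group, hence a section of $\operatorname{Gal}(L/\mathbb C(x))$.

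By Gauss's lemma, $Q_j$ factors into primitive linear polynomials over the valuation ring. The nonzero polynomial $Q_j(x',0,Z)$ therefore splits over $\bar L$. By continuity, it annihilates $F_j(x',0)$. So the normal closure for the restricted map embeds in $\bar L$. ∎

We also use the uniform position theorem in the following form (Harris, 1979, 1980; Arbarello et al., 1985, Chapter III, §1):

> For an irreducible complex projective curve of degree $N$, the Galois group of its $N$ intersection points with a generic hyperplane is $S_N$.

**Lemma A.3.** *Let $\psi_1,\dots,\psi_m$ be analytic functions of $y$ on a ball in $\mathbb R^m$, where $m\ge2$, and suppose that $\sum_ly_l\psi_l=1$.*

*(a) If the Zariski closure of the image of $\psi$ is a curve of degree $N$, then the normal closure of $\mathbb C(y,\psi)$ over $\mathbb C(y)$ has group $S_N$.*

*(b) Suppose that $\psi_l^{-2}=\kappa_l(s-s_l)$ for an analytic function $s$, nonzero constants $\kappa_l$, and distinct constants $s_l$. Then (a) applies with $N=m2^{m-1}$.*

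*Proof.* The curve is irreducible because analytic functions on a ball form an integral domain. The point $\psi$ is one of its intersections with the generic hyperplane $\sum_ly_lZ_l=1$. This proves (a).

In (b), $s$ is nonconstant, since otherwise $y$ would satisfy a linear equation. The functions $s-s_l$ are independent modulo squares in $\mathbb C(s)$, so $[\mathbb C(\psi):\mathbb C(s)]=2^m$. Above $s_l$ there are $2^{m-1}$ places, each of ramification index two. At each of them, $\psi_l$ has a simple pole and the other coordinates are finite. There are no other poles. A general linear combination of the $\psi_l$ thus has $m2^{m-1}$ poles, and this number is the degree of the curve. ∎

### A.3 Proof of Theorem 2.1

**Step 1: a reformulation.** Call $u\in P_T$ *maximal* if no coordinate in $T$ can be increased. Equivalently, the tight neighborhoods cover $T$. As in the theory of polymatroids (Edmonds, 1970), submodularity is equivalent to
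$$
u(T)=f(T)\quad\text{for every }T\text{ and every maximal }u\in P_T.\tag{2}
$$
Indeed, if $f$ is submodular, the sets $A$ with $u(A)=f(A)$ are closed under union. They include all tight sets $\mathcal N_i\cap T$, which gives (2).

Conversely, assume (2). Take a point of $P_{A\cap B}$ with sum $f(A\cap B)$ and increase it to a maximal $u\in P_{A\cup B}$. Then
$$
f(A\cap B)+f(A\cup B)=u(A)+u(B)\le f(A)+f(B).
$$

**Step 2: (b) implies (c).** Restrict to the support of $x\ge0$. The freezing process stays in $\mathcal B$, so its output satisfies $u=z^2\in P$. Let $F_1\subset\dots\subset F_k$ be the successive frozen sets. Their multipliers satisfy $0<\alpha_1\le\dots\le\alpha_k<\alpha_{k+1}:=1$.

Each $F_l$ is a union of tight sets, so the restriction of $u$ is maximal in $P_{F_l}$. By (2), $u$ maximizes $v(F_l)$ over $v\in P$. Moreover,
$$
\frac{x_j}{z_j}-1=\sum_{l=1}^k\big(\alpha_l^{-1}-\alpha_{l+1}^{-1}\big)\mathbf 1\{j\in F_l\}.
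$$
This vector belongs to the normal cone at $u$. Lemma 2.1(a) gives $z=\Pi(x)$. The implication from (c) to (a) is immediate.

**Step 3: finding an edge.** Suppose that $f$ is not submodular. Choose a maximal $u\in P_T$ with $u(T)<f(T)$. Let $c$ be the sum of the indicators of its tight sets. Then $c>0$ on $T$, and $u$ maximizes $\langle c,\cdot\rangle$ over $P_T$.

The convex piecewise linear function
$$
\alpha\longmapsto\max_{v\in P_T}\langle c+\alpha\mathbf 1,v\rangle
$$
has the subgradient $u(T)$ at zero and has slope $f(T)$ for large $\alpha$. It therefore has a kink at some $\alpha\ge0$. The sum $v(T)$ is nonconstant on the face exposed by $c+\alpha\mathbf 1$, and hence on an edge $E$ of that face.

The direction $e$ of $E$ satisfies $w:=\sum_je_j\ne0$. It has entries of both signs, since it is orthogonal to the positive vector $c+\alpha\mathbf 1$.

**Step 4: the group of the edge.** Replace $T$ by the support of a relative interior point $u^0$ of $E$, and parametrize $E$ as $u^0+se$. Let $s_1,\dots,s_m$ be the distinct zeros of its nonconstant coordinates. Since $e$ has both signs, $m\ge2$.

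For each $l$, choose a coordinate $j_l$ vanishing at $s_l$. Let $J_l$ contain all coordinates vanishing there. For $j\in J_l$, we have $u_j=\gamma_ju_{j_l}$ along $E$, with a constant $\gamma_j>0$.

On the open set supplied by Lemma 2.1(b), optimality gives $\sum_je_j(x_j/z_j-1)=0$. Equivalently,
$$
\sum_{l=1}^m\frac{y_l}{z_{j_l}}=1,\qquad
y_l=\frac{e_{j_l}}w\sum_{j\in J_l}\sqrt{\gamma_j}\,x_j,\qquad
z_{j_l}^2=e_{j_l}(s-s_l).
$$
Fix all inputs except $x_{j_1},\dots,x_{j_m}$. Then $y$ is an affine coordinate system for the remaining inputs. By Lemmas A.3(b) and A.2, $S_{m2^{m-1}}$ occurs in $\Pi$. This group contains $S_4$, so Lemma A.1 shows that (a) fails.

**Step 5: independent weights.** The line through $E$ is $\{u\in\mathbb R^T:Mu=b\}$. Here $M$ is the zero-one matrix of tight constraints, and $b$ lists the corresponding $t_i$. Its kernel is spanned by $e$, which we may take to be rational.

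Every coordinate in the support of $e$ belongs to a tight set, since otherwise the kernel would contain a coordinate vector. If $e$ had only two nonzero entries, a row of $M$ would force their sum to vanish, contradicting $w\ne0$. Thus $e$ has at least three nonzero entries.

Suppose that two of these coordinates, $j$ and $j'$, had the same zero. Then the linear form $e_{j'}u_j-e_ju_{j'}$ would vanish on the line. It would equal $\mu^\top Mu$ for a nonzero rational $\mu$, giving $\mu^\top b=0$. This contradicts independence. Hence $m\ge3$, so $S_{12}$ occurs, and Lemma A.1 completes the proof. ∎

### A.4 Chains of tight neighborhoods

An *$r$-chain* is a point $u\in P$, with support $T$, whose distinct tight sets $\mathcal N_i\cap T$ are $B_1,\dots,B_r$ and satisfy the following conditions:

- They cover $T$.
- Consecutive sets share exactly one element, and all other pairs are disjoint.
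- Each set has a *private* element, belonging to none of the others.

Write $c_i=u(B_i)$.

**Lemma A.4.**

*(a) If $P$ has a $2$-chain with $c_1\ne c_2$, then $S_{12}$ occurs in $\Pi$.*

*(b) If $P$ has an $r$-chain with $r\ge3$, then $S_N$ occurs in $\Pi$ for some $N\ge4^{r-2}$.*

*Proof.* Lemma 2.1(b) gives an open set of inputs in $\mathbb R^T$ with exactly these tight sets. Restrict the input on the private elements of $B_i$ to $a_i\omega_i$. Here the $\omega_i$ are fixed unit vectors, chosen so that the resulting subspace meets the open set. Let $b_i$ be the input on $B_i\cap B_{i+1}$.

By Lemma 2.1(a), the corresponding outputs have the form $\zeta_i\omega_i$ and $\xi_i$. Put $\nu_i=a_i/\zeta_i$ and $\xi_0=\xi_r=0$. For $(a,b)$ in an open box,
$$
\frac{b_i}{\xi_i}=\nu_i+\nu_{i+1}-1\quad(i<r),\qquad
\xi_{i-1}^2+\zeta_i^2+\xi_i^2=c_i\quad(i\le r).\tag{3}
$$

For (a), the first equation reads
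$$
\frac{a_1}{\zeta_1}+\frac{a_2}{\zeta_2}-\frac{b_1}{\xi_1}=1.
$$
With $s=\xi_1^2$, the squared denominators vanish at the distinct values $c_1,c_2,0$. Apply Lemmas A.3(b) and A.2.

For (b), we first read (3) as a formal recursion. Let $L_1=\mathbb C(\nu_1)$, with $\nu_1$ an indeterminate, and put $v_0=0$. Define
$$
g_i=\nu_i^2(c_i-v_{i-1}),\qquad v_i=\frac{g_i-a_i^2}{\nu_i^2},
$$
$$
L_{i+1}=L_i(\xi_i)\ \text{ with }\ \xi_i^2=v_i,\qquad
\nu_{i+1}=1-\nu_i+\frac{b_i}{\xi_i}.
$$
We choose the real constants $a_1,b_1,\dots,b_{r-2},a_{r-1}$ successively, each in its interval, so that for $i\le r-1$,
$$
L_i=\mathbb C(\nu_i,v_{i-1}),\qquad
\deg\nu_i\ge4^{i-1},\qquad
\deg g_i\ge2\cdot4^{i-1}.\tag{4}
$$
Degrees count poles, with multiplicity, on the smooth projective curve of $L_i$. Statement (4) holds for $i=1$. Assume it for $i$.

*Choice of $a_i$.* Choose $a_i^2$ different from the critical values of $g_i$ and from its values at the zeros and poles of $\nu_i$. This excludes finitely many choices. Then $v_i$ has $\deg g_i$ simple zeros at which $\nu_i$ is finite and nonzero. In particular, $[L_{i+1}:L_i]=2$, and these zeros are ramified. At a zero of $\nu_i$ of order $k$, the function $v_i$ has a pole of order at least $2k$. Also, $L_i=\mathbb C(\nu_i,v_i)$.

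*Choice of $b_i$, for $i\le r-2$.* For all but finitely many $b_i$, the primitive element theorem gives
$$
L_{i+1}=\mathbb C\big(v_i,\ b_i/\xi_i-\nu_i\big)=\mathbb C(v_i,\nu_{i+1}).
$$
Excluding finitely many more values ensures that no pole of $\nu_i$ loses order in $\nu_{i+1}$.

Now count poles in $L_{i+1}$. At each of the ramified points just found, $\nu_{i+1}$ has a simple pole and $g_{i+1}$ has a double pole. Above the zeros of $\nu_i$, we have $\nu_{i+1}=1$, so $g_{i+1}$ inherits the poles of $v_i$. Therefore
$$
\deg\nu_{i+1}\ge\deg g_i+2\deg\nu_i,\qquad
\deg g_{i+1}\ge2\deg g_i+4\deg\nu_i.
$$
This proves (4).

Fix these constants, and let only $(b_{r-1},a_r)$ vary, on a ball where the output is analytic. Abbreviate $\xi=\xi_{r-1}$, $\zeta=\zeta_r$ and $\nu=\nu_{r-1}$. The remaining equations are
$$
\frac{b_{r-1}}\xi-\frac{a_r}\zeta=\nu-1,\qquad \xi^2+\zeta^2=c_r.\tag{5}
$$
The actual function $\nu_1$ is nonconstant. Otherwise the recursion would make $\xi,\zeta,\nu$ constant, contradicting (5). Since each $v_i$ is a nonsquare in $L_i$, the formal tower through $L_r$ is isomorphic to the tower generated by the actual functions.

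Put $L=L_r(\zeta)=\mathbb C(\nu,\xi,\zeta)$, which has transcendence degree one. On a smaller ball, define
$$
\psi_1=\frac1{\xi(\nu-1)},\qquad \psi_2=-\frac1{\zeta(\nu-1)}.
$$
By (5), $b_{r-1}\psi_1+a_r\psi_2=1$. We have $L=\mathbb C(\psi)(\xi)$ and $\xi^2=c_r/(1+\psi_1^2/\psi_2^2)$, so $[L:\mathbb C(\psi)]\le2$.

The simple zeros of $v_{r-1}$ found above give $\psi_1$ at least $2\cdot4^{r-2}$ poles in $L$. The plane curve traced by $\psi$ therefore has degree
$$
N\ge[\mathbb C(\psi):\mathbb C(\psi_1)]\ge4^{r-2}.
$$
Lemmas A.3(a) and A.2 finish the proof. ∎

### A.5 Proof of Theorem 2.2

Put $\theta=2\eta\in(0,1]$, so that $t_i=d_i^\theta$.

**(a)** For disjoint complete graphs, $\Pi$ is a product of projections onto Euclidean balls.

Otherwise, take a node $a$ of minimum degree in a noncomplete component. It is not adjacent to every other node of that component, so some node $c$ is at distance two from it. Put $A=\mathcal N_a$ and $B=\mathcal N_c$.

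Placing mass $t_a$ on one common neighbor is feasible, so $f(A\cap B)\ge t_a$. Next put mass $d_c^{\theta-1}$ on every element of $B$. For each $i$,
$$
u(\mathcal N_i)=|\mathcal N_i\cap B|\,d_c^{\theta-1}\le|\mathcal N_i\cap B|^\theta\le t_i.
$$
The last inequality is strict whenever $a\in\mathcal N_i$, because $a\notin B$. We may thus add positive mass at $a$, which gives $f(A\cup B)>t_c$. Since $f(A)\le t_a$ and $f(B)\le t_c$, submodularity fails. Apply Theorem 2.1.

**(b)** A tree that is not a star contains a path $a,b,c$ in which $a$ is a leaf and $c$ is not. Take $s$ slightly below $2^\theta$. Put $u_b=s$ and $u_a=2^\theta-s$. Spread mass $d_c^\theta-s$ equally over the $d_c-2$ neighbors of $c$ other than $b$.

By concavity,
$$
\frac{d_c^\theta-2^\theta}{d_c-2}\le3^\theta-2^\theta<2^\theta,
$$
so every coordinate is below $2^\theta$. The sets $\mathcal N_a$ and $\mathcal N_c$ are tight, while $u(\mathcal N_b)=2^\theta<t_b$. Every other neighborhood contains at most one point of the support and is slack. This is a $2$-chain with $c_1\ne c_2$, so Lemmas A.4(a) and A.1 exclude radicals.

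Now let $G$ be a star with center $0$ and at least two leaves; smaller stars are covered by (a). Let $t$ be the common squared weight of the leaves, and take $x>0$. Enumerate the set $I$ of leaves with tight neighborhoods, and whether $\mathcal N_0$ is tight.

The leaves outside $I$ share a common ratio $z_j/x_j$, equal to one if $\mathcal N_0$ is slack. If $I$ is empty, then $z=x$ or $z=\tau_0x/\|x\|_2$. Otherwise put $k=|I|$ and $s=z_0^2$, so that $z_i^2=t-s$ on $I$.

If all neighborhoods are tight, then $s+k(t-s)=t_0$ determines $s$. In the other cases, stationarity gives
$$
\frac{x_0}{\sqrt s}-\frac{\sum_{i\in I}x_i}{\sqrt{t-s}}+(k-1)H=0.
$$
Here $H=1$ if $\mathcal N_0$ is slack. If it is tight, then $H=R/\sqrt{t_0-kt+(k-1)s}$, where $R$ is the norm of $x$ on the leaves outside $I$.

The squares $A,B,C$ of the three terms satisfy
$$
A^2+B^2+C^2=2(AB+BC+CA).
$$
Clearing denominators gives an equation of degree at most four in $s$, which is nontrivial for almost every $x$. All candidates can therefore be listed by radicals. The feasible candidate nearest to $x$ is $\Pi(x)$. ∎

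### A.6 Proof of Theorem 2.3

Let $w_0,\dots,w_{2r}$ be a shortest path. By Lemmas A.4(b) and A.1, it suffices to construct an $r$-chain.

**Case (i).** Let $t=\min_it_i$, and put
$$
B_i=\{w_{2i-2},w_{2i-1},w_{2i}\},\qquad
c_i=\min\{t_v:B_i\subseteq\mathcal N_v\}\in[t,1.2t].
$$
Give each $w_{2i}$ mass $0.48t$, and give $w_{2i-1}$ mass $c_i-0.96t\in[0.04t,0.24t]$.

Every neighborhood meets the path within three consecutive nodes. Unless the intersection is some $B_i$, its mass is at most $0.96t$. Thus the point is feasible and its tight sets are exactly $B_1,\dots,B_r$.

**Case (ii).** Put $\theta=2\eta$, $h=3^\theta$ and $\delta=4^\theta-3^\theta$. Note that $\delta\le h/3$ and $2^\theta\ge2h/3$.

A node off the path has at most one neighbor on it. Two such neighbors would create a shortcut or a cycle of length at most four. Call the off-path neighbors of $w_{2i-1}$ its *side nodes*.

Give each $w_{2i}$ mass $0.4h$ and each $w_{2i-1}$ mass $0.2h$. If $d=d_{w_{2i-1}}>3$, give each of its side nodes mass $(d^\theta-h)/(d-3)$, which is at most $\delta$ by concavity. The sets $B_i=\mathcal N_{w_{2i-1}}$ are tight and have the required intersection pattern. It remains to show that all other neighborhoods are slack.

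An interior node $w_{2i}$ has neighborhood mass $0.8h<3^\theta$. An endpoint has neighborhood mass $0.6h<2^\theta$.

Now let $v$ be off the path. It has at most one neighbor in each $B_i$, because there are no cycles of length three or four. The centers of the sets containing these neighbors are pairwise within distance four. Hence $v$ has $e\le3$ neighbors in the support.

If $e=0$, its neighborhood has mass zero. Suppose $e\ge1$. If $v$ is a side node, then $v$ and its path neighbor have total mass at most $\delta+0.2h<0.6h$. If it is not, then $v$ and its heaviest neighbor have total mass at most $0.4h$. In both cases, the remaining $e-1$ neighbors are side nodes. For $e=1,2,3$, we obtain
$$
u(\mathcal N_v)\le0.6h+(e-1)\delta<(e+1)^\theta\le t_v.
$$
This completes the construction. ∎

### A.7 Proof of Corollary 2.1

Write $y=\sqrt n\,(x,\rho)$ with $\rho>0$, and make the birational change of inputs $\varepsilon=1/\rho$, $c=\lambda\rho/n$. Multiplying the objective in (1) by $\rho$ and subtracting $\rho^2$ gives
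$$
\frac{\|x-\beta\|_2^2}{1+\sqrt{1+\varepsilon^2\|x-\beta\|_2^2}}+c\|\beta\|_{G,\tau}.
$$
For every real $\varepsilon$ and $c>0$, this function is strictly convex in $\beta$, and it is coercive locally uniformly in the inputs. Its minimizer is therefore a continuous semialgebraic function of $(x,\varepsilon,c)$, and it is even in $\varepsilon$.

At $(\varepsilon,c)=(0,1)$, the minimizer is $x-\Pi(x)$. By Lemma A.2, every group occurring in $\Pi$ occurs in the solution map. By evenness, it occurs on a ball with $\varepsilon>0$. Lemma A.1 gives the result. ∎
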